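\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Cnor}{C_{\mathrm{NOR}}}

\title{\bf NP-Hardness of Minimizing an Unbounded Fan-In Circuit\\ Defining a Total Boolean Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding, for a Boolean function given by its complete truth table, a circuit with the least number of AND and OR gates.
Fan-in, fan-out and depth are unrestricted, and negations are free.
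We prove that this version of the Minimum Circuit Size Problem is \textsc{np}-complete under randomized polynomial-time many-one reductions with one-sided error.
For some $\epsilon>0$, it is also hard to approximate the optimum within an additive term $N^\epsilon$, where $N$ is the length of the table.
Both results hold for circuits of NOR gates as well.
Earlier unconditional \textsc{np}-hardness results for general circuits need undefined entries in the table, several outputs, or oracle gates.
Our main tool is a lower bound for circuits of arbitrary depth that exceeds the counting bound.
The version of the problem with gates of fan-in two is not settled here.
\end{abstract}

\section{Introduction}

Machine learning and logic synthesis both call for the smallest form of a Boolean function that agrees with given data.
The hardness of this task has two possible sources.
One is the choice of values at the points that the data leave open.
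The other is the choice of a form for a function whose values are all fixed.
\citet{stein2021} examine the first source.
They allow a classifier to abstain on unlabeled points, and show that minimization stays hard for decision trees, ordered decision diagrams and disjunctive normal forms (DNFs).

In this article, we isolate the second source.
Every point is labeled, so the input is a truth table, and the forms are circuits.
This is the Minimum Circuit Size Problem (MCSP), which has been studied since the 1950s \citep{trakhtenbrot1984,kabanets2000}.
It belongs to \textsc{np}, and the main question about it is whether it is \textsc{np}-hard.
Its precise definition depends on the gates that are allowed, and no reductions between the usual variants are known.
We consider AND and OR gates of unbounded fan-in, with free negations, and we count gates.

We show:
This problem is \textsc{np}-complete under randomized polynomial-time reductions (Theorem~\ref{thm:main}).
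It remains hard if an additive error $N^\epsilon$ is tolerated (Theorem~\ref{thm:apx}).
To our knowledge, this is the first \textsc{np}-hardness result for total single-output functions and circuits as powerful as general circuits that needs neither an oracle nor an unproven assumption.
Our proof depends on the unbounded fan-in.
It does not apply to gates of fan-in two, for which MCSP is most often stated.

The proof rests on three observations.
Firstly, $s$ gates can store about $\binom s2$ bits, one in each potential wire.
Any one of these bits can be retrieved by few additional gates, and so can a few bits in suitable positions.
The counting bound is therefore tight up to a small additive term.
Secondly, a circuit that comes this close to the counting bound is, on every input, sensitive to few of the stored bits.
It cannot evaluate random words of a code of large distance, since that requires reading many bits at once.
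Thirdly, it is \textsc{np}-hard to tell a code with a suitable distance property from a code whose words can be evaluated from few bits after a change of basis.
Our reduction outputs a table of random codewords.
The entropy of this table is known in advance.
What depends on the \textsc{np}-hard question is the cost of accessing the stored information.

\section{Related Work}

For restricted forms, minimization from a complete truth table is known to be hard.
It is \textsc{np}-hard for DNFs, by a result of Masek \citep[see][]{allender2008}, and for OR-AND-MOD circuits \citep{hos2018}.
For formulas of constant depth, it is \textsc{np}-hard under randomized quasipolynomial-time reductions \citep{ilango2020}.
For general formulas, it has no polynomial-time algorithm under the Exponential Time Hypothesis \citep{ilango2021}.

For general circuits, the results closest to ours concern richer inputs.
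\citet{ilo2020} prove \textsc{np}-hardness for functions with many outputs, and \citet{hirahara2022} proves it for partial functions.
Both reductions are randomized.
From them, we take the idea of placing random data in the table so that counting arguments apply.

For total single-output functions, MCSP is hard for statistical zero knowledge \citep{allender2017}.
It is \textsc{np}-hard if the circuits have access to a random oracle \citep{ilango2023}.
It is also \textsc{np}-hard, under quasipolynomial-time reductions, if certain cryptographic and complexity assumptions hold \citep{hirahara2025}.
Unconditional \textsc{np}-hardness is listed as open in recent work \citep{carmosino2025,oracle2026}.
Hardness under deterministic polynomial-time many-one reductions would separate \textsc{exp} from \textsc{zpp} \citep{murray2017}.

The related problem of bounding the number of unbounded fan-in gates needed by the hardest function of $n$ variables has the answer $\Theta(2^{n/2})$ \citep{dancik1996}.
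The lower bound follows from the counting argument of \citet{shannon1949}.
To go beyond counting, we erase part of the stored information and recover the data from the queries that are unaffected.
This idea comes from lower bounds for data structures \citep{gal2007,panigrahy2010}.
Our translation of \textsc{label-cover} into linear equations follows \citet{arora1997}.

\section{Problem Statement}

We write $[s]=\{1,\dots,s\}$. Logarithms and entropies are to the base two.

\begin{definition}
A \emph{circuit} on $n$ variables is a sequence of \emph{gates}.
Each gate is the AND or the OR of an arbitrary set of literals, where a \emph{literal} is a variable, an earlier gate, or the negation of either.
One literal is designated as the output.
For $f\colon\{0,1\}^n\to\{0,1\}$, let $C(f)$ be the least number of gates in a circuit that computes $f$.
Let $\Cnor(f)$ be the least number of gates if every gate must be the NOR of a set of variables and earlier gates, and no other negations are available.
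\end{definition}

\begin{definition}
An instance of \textsc{circuit-size} consists of the $N=2^n$ values of a function $f\colon\{0,1\}^n\to\{0,1\}$ and an integer $s$.
The task is to decide whether $C(f)\le s$.
\end{definition}

\begin{definition}
A \emph{randomized reduction} is a map computable in randomized polynomial time that always sends yes-instances to yes-instances, and sends each no-instance to a no-instance with probability at least $2/3$.
\end{definition}

\begin{remark}\label{rem:basic}
\begin{enumerate}[a)]
\item We have $C(f)\le\Cnor(f)$.
\item A circuit with $s$ gates can be simulated by $O(s(s+n))$ gates of fan-in two. So polynomial size has its usual meaning. This simulation is too coarse to transfer our hardness result.
\item \textsc{circuit-size} is in \textsc{np}, because $C(f)\le N+1$ and a circuit can be evaluated at all $N$ points.
\item Suppose that the data label every point, according to a function $f$, and that forms are circuits. Then the problems \textsc{separation} and \textsc{partial-separation} of \citet{stein2021} have the optimal values $C(f)$ and $C(f)+C(1-f)=2C(f)$, respectively.
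\end{enumerate}
\end{remark}

\section{Preliminaries}

\subsection{Label Cover Problem}

\begin{definition}
An instance of \textsc{label-cover} consists of a bipartite multigraph with edge set $E\ne\emptyset$, an alphabet $\Sigma$, and a possibly partial map $\pi_e$ from $\Sigma$ to $\Sigma$ for each $e\in E$.
A labeling of the vertices by $\Sigma$ \emph{satisfies} $e$ if $\pi_e$ maps the label of the left end of $e$ to the label of its right end.
The \emph{value} of the instance is the largest fraction of edges satisfied by one labeling.
\end{definition}

\begin{theorem}[\citet{dinur2014}, building on \citet{moshkovitz2010}]\label{thm:ds}
For every constant $c>0$, it is \textsc{np}-hard to decide whether an instance of \textsc{label-cover} of size $n_0$, with an alphabet of size at most $n_0$, has value $1$ or value at most $(\log n_0)^{-c}$.
\end{theorem}

For a given instance, let $m$ be the least power of two with $m\ge|E||\Sigma|$, and put
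\begin{equation}
\ell=(\log m)^4,\qquad q=m^2 .
\end{equation}
By Theorem~\ref{thm:ds} with $c=5$, it is \textsc{np}-hard to distinguish value $1$ from value at most $1/\ell$.
We assume throughout that $m$ exceeds a sufficiently large absolute constant, as smaller instances can be solved by exhaustive search.
We identify $\Sigma$ with a subset of $\Z_q$.
For a labeling $w$, we write $w(e)$ for the label of the left end of $e$.

\begin{definition}
Let $Y$ be the space of all $y\in\F_2^{E\times\Z_q}$ with the following properties:
\begin{enumerate}[(i)]
\item $y(e,i)=0$ unless $i$ is in the domain of $\pi_e$.
\item The vector $y(e,\cdot)$ depends only on the left end of $e$.
\item The vector $\bigl(\sum_{i\colon\pi_e(i)=b}y(e,i)\bigr)_{b\in\Sigma}$ depends only on the right end of $e$.
\item The sum $\sum_i y(e,i)$ does not depend on $e$.
\end{enumerate}
We call $y$ \emph{odd} if the sum in (iv) is $1$. The remaining vectors form a subspace $Y_0$.
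\end{definition}

By (i), the vectors in $Y$ are supported on a common set of at most $m$ positions. In particular, $\dim Y_0\le m$.

\begin{lemma}\label{lem:odd}
\begin{enumerate}
\item If $w$ satisfies all edges, the indicator vector $y^w$ of $\{(e,w(e))\mid e\in E\}$ is an odd element of $Y$.
\item If the value is at most $1/\ell$, every odd $y\in Y$ has at least $\ell|E|$ non-zero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) is immediate from (i)--(iv).

(2) The vectors in (ii) and (iii) have odd weight, so they are non-zero.
Label each non-isolated vertex independently by a uniformly random element of the support of its vector.
Let $\ell_e$ be the weight of $y(e,\cdot)$.
Whichever label the right end of $e$ receives, it has a preimage under $\pi_e$ in the support of $y(e,\cdot)$.
So $e$ is satisfied with probability at least $1/\ell_e$.
By convexity,
$1/\ell\ge|E|^{-1}\sum_e1/\ell_e\ge|E|/\sum_e\ell_e$.
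\end{proof}

\subsection{Binary Polynomials}

Let $\cP$ be the space of polynomials over $\F_2$ of degree less than $q^2$.
We identify arrays of at most $q^2$ bits with elements of $\cP$.
Let $\F$ be the field with $2q^2$ elements.
We write its elements as bit vectors in a fixed basis and denote their inner product modulo two by $\langle\cdot,\cdot\rangle$.
The next lemma combines the parity check of a BCH code with a construction of \citet{alon1992}.

\begin{lemma}\label{lem:poly}
\begin{enumerate}
\item For some $r\le m$, one can construct in time polynomial in $m$ a linear map $\eta\colon\cP\to\F_2^r$ such that $\eta(p)\neq0$ for every $p\ne0$ with at most $\ell^2$ terms.
\item For every $p\in\cP\setminus\{0\}$, we have $\langle\beta,p(\alpha)\rangle=1$ for at least a quarter of all $(\alpha,\beta)\in\F^2$.
\item The maps $\eta$ and $(p,\alpha,\beta)\mapsto\langle\beta,p(\alpha)\rangle$ can be computed with $O(q^2\log^2m)$ gates.
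\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\omega$ generate the multiplicative group of $\F$.
Let $p_0$ be the least common multiple of the minimal polynomials of $\omega,\omega^2,\dots,\omega^{\ell^2}$ over $\F_2$.
Its degree $r$ is at most $\ell^2\log(2q^2)\le m$.
Put $\eta(p)=p\bmod p_0$.
If $\eta(p)=0$, then $p$ vanishes at $\omega,\dots,\omega^{\ell^2}$.
The powers $\omega^i$ with $0\le i<q^2$ are distinct and non-zero.
So, by the Vandermonde determinant, $p$ is zero or has more than $\ell^2$ terms.

(2) At least half of all $\alpha$ satisfy $p(\alpha)\ne0$. For each of these, half of all $\beta$ give the value $1$.

(3) Division with remainder of binary polynomials of degree less than $q^2$ by a fixed polynomial takes $O(q^2\log^2q)$ operations in $\F_2$ \citep[Chapters 8 and 9]{gathen2013}.
Horner's rule evaluates $p(\alpha)$ with at most $q^2$ additions and $q^2$ multiplications in $\F$, each of which takes $O(\log^2q)$ gates.
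\end{proof}

\section{Hardness}

In Sections~\ref{sec:regular} and~\ref{sec:lower}, we prove a circuit lower bound that makes no reference to \textsc{label-cover}.
In Sections~\ref{sec:code} and~\ref{sec:table}, we construct the reduction.

\subsection{Regular Circuits}\label{sec:regular}

In this section, we show that almost all circuits are insensitive to the insertion of most wires.
We fix integers $s\ge2$ and $L\ge n\ge2$ and put
\begin{equation}\label{eq:sigma}
d=1500L,\qquad \sigma=10^4L\log s,\qquad \Pi=\{(u,v)\mid1\le u<v\le s\}.
\end{equation}
A literal can occur in a gate positively, negatively or not at all.
The following encoding nevertheless spends only one bit on each pair of gates.

\begin{definition}\label{def:description}
A \emph{frame} consists of a \emph{reference point} $x^v\in\{0,1\}^n$ and a set $I_v\subseteq[n]$ for each $v\in[s]$, and of the name of an output literal.
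A \emph{description} consists of a frame and a set $W\subseteq\Pi$ of \emph{wires}.
It defines gates $g_1,\dots,g_s$ recursively: $g_v(x)=1$ iff
\begin{equation}\label{eq:gate}
x_i=x^v_i\ \text{ for all } i\in I_v
\qquad\text{and}\qquad
g_u(x)=g_u(x^v)\ \text{ for all } (u,v)\in W .
\end{equation}
The description \emph{computes} the function given by its output literal.
\end{definition}

\begin{lemma}\label{lem:normal}
Every $f$ with $C(f)\le s$ is computed by a description. There are at most $2^{3ns}$ frames.
\end{lemma}

\begin{proof}
Add unused gates until there are exactly $s$.
Up to negation, each gate is an AND of literals.
If this AND is unsatisfiable, it is the negation of the empty AND.
As negations are free, we may thus assume that each gate $v$ is an AND that is true at some point $x^v$.
Each of its literals then says that a variable or an earlier gate has the same value as at $x^v$.
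The number of frames is $2^{2ns}\cdot2(n+s)\le2^{3ns}$.
\end{proof}

\begin{definition}
For a description, a point $x$ and $v\in[s]$, let
\[
D_v(x)=\{u<v\mid g_u(x)\ne g_u(x^v)\}.
\]
We call $v$ \emph{wide} if there is an $x$ with $g_v(x)=1$ and $|D_v(x)|>d$, and \emph{narrow} otherwise. Let
\[
S(x)=\{v\mid v\text{ is narrow and }g_v(x)=1\},\qquad
P(x)=\{(u,v)\mid v\in S(x),\ u\in D_v(x)\}.
\]
The description is \emph{regular} if the following conditions hold:
\begin{enumerate}[label=(R\arabic*)]
\item At most $s/200$ gates are wide.
\item For any $2s$ points $\xi_1,\dots,\xi_{2s}$, we have $|P(\xi_1)\cup\dots\cup P(\xi_{2s})|\le\sigma s$.
\end{enumerate}
\end{definition}

By \eqref{eq:gate}, if $g_v(x)=1$, then no wire leads from $D_v(x)$ to $v$.
In particular, $P(x)\cap W=\emptyset$.

\begin{lemma}\label{lem:regular}
At most a fraction $2^{-5Ls}$ of all descriptions are not regular.
\end{lemma}

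\begin{proof}
Fix a frame and choose $W$ uniformly at random.
Reveal the wires into the gates $1,\dots,s$ in this order.
All sets $D_v(x)$ are determined before the wires into $v$ are revealed.

Firstly, we consider (R1).
Given the wires into earlier gates, $v$ is wide with probability at most $2^{n-d}$, by a union bound over $x$.
By a further union bound over the set of wide gates, (R1) fails with probability at most
\[
2^s\cdot2^{(n-d)s/200}\le2^{-6Ls}.
\]

Secondly, we bound the number of possible tuples $(S(\xi_1),\dots,S(\xi_{2s}))$, over all descriptions and all points.
Let $R_v=S(x^v)\cap[v-1]$.
Consider a non-empty set of the form $T=S(x)\cap[j]$, and let $v$ be its largest element.
Then $T\setminus\{v\}=S(x)\cap[v-1]$.
The symmetric difference of this set and $R_v$ is contained in $D_v(x)$.
It has at most $d$ elements, because $v$ is narrow and $g_v(x)=1$.
Hence $T$ is determined by $R_1,\dots,R_j$ and a list of $d+1$ symbols from $\{0,\dots,s\}$ that names $v$ and the symmetric difference.
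The list of zeros stands for $T=\emptyset$.
We can specify $R_1,\dots,R_s$ one after the other in this way, and then $S(\xi_1),\dots,S(\xi_{2s})$.
So there are at most $(s+1)^{3s(d+1)}$ possible tuples.

Thirdly, we consider (R2).
Fix points $\xi_1,\dots,\xi_{2s}$ and one of the possible tuples $(S_1,\dots,S_{2s})$.
Let $O_v$ be the union of the sets $D_v(\xi_i)$ over all $i$ with $v\in S_i$.
Let $\chi_v=2^{|O_v|}$ if no wire leads from $O_v$ to $v$, and $\chi_v=0$ otherwise.
Given the wires into earlier gates, $\chi_v$ has expectation $1$.
Hence $\prod_v\chi_v$ has expectation $1$.
If $S(\xi_i)=S_i$ for all $i$, this product equals $2^{|\bigcup_iP(\xi_i)|}$.
By Markov's inequality and a union bound over points and tuples, (R2) fails with probability at most
\[
2^{2ns}\,(s+1)^{3s(d+1)}\,2^{-\sigma s}\le2^{-6Ls}.
\]
Here, we have used $3(d+1)\log(s+1)\le9006L\log s$.
The two failure probabilities add up to at most $2^{-5Ls}$.
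\end{proof}

\begin{lemma}\label{lem:stable}
For every regular description, there is a set $P_0\subseteq\Pi$ with the following properties:
\begin{enumerate}
\item $|P_0|\le\sigma s$, and $|P(x)\setminus P_0|\le\sigma$ for every point $x$.
\item Let $\Gamma\subseteq\Pi\setminus P_0$ consist of pairs $(u,v)$ with $v$ narrow. If $W$ is replaced by $W\cup\Gamma$, the output is unchanged at every $x$ with $P(x)\cap\Gamma=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Start with $P_0=P(x^1)\cup\dots\cup P(x^s)$.
As long as some $x$ has $|P(x)\setminus P_0|>\sigma$, add $P(x)$ to $P_0$.
By (R2), this stops after fewer than $s$ steps, and the resulting set has at most $\sigma s$ elements.

(2) Call $x$ \emph{safe} if $P(x)\cap\Gamma=\emptyset$.
All reference points are safe, by the choice of $P_0$.
We show by induction on $v$ that $g_v$ is unchanged at all safe points.
Let $x$ be safe.
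By the induction hypothesis, applied to $x$ and $x^v$, the set $D_v(x)$ is unchanged.
If $g_v(x)=0$, a condition in \eqref{eq:gate} is violated, and it remains violated.
If $g_v(x)=1$, the value can change only through a new wire $(u,v)$ with $u\in D_v(x)$.
Then $v$ is narrow and $(u,v)\in P(x)\cap\Gamma$, which is impossible.
\end{proof}

\subsection{A Lower Bound Beyond Counting}\label{sec:lower}

Counting shows that $s$ gates do not suffice for most members of a family of many more than $2^{\binom s2+3ns}$ functions.
The next theorem applies to smaller families, provided that much of their information is protected by an error-correcting code.

\begin{theorem}\label{thm:lower}
Let $s\ge2$ and $L\ge n\ge2$ be integers, let $\sigma$ be as in \eqref{eq:sigma}, and let $0<\delta\le1$.
Let $\cF$ be a set of Boolean functions of $n$ variables, and let $Z$ be a map defined on $\cF$.
Let $X_1,\dots,X_B\subseteq\{0,1\}^n$ be sets of $Q\ge1$ points each, called blocks.
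Suppose that the following conditions hold:
\begin{enumerate}[(a)]
\item $|\cF|\ge2^{\binom s2-Ls}$.
\item $Z$ takes each value on at most a fraction $2^{-s^2/4}$ of $\cF$.
\item Any $f,f'\in\cF$ with $Z(f)\ne Z(f')$ differ in at least $\delta Q$ points of some block.
\item $1200B\sigma\le\delta s^2$ and $400LQ^2\sigma\le s$.
\end{enumerate}
Then at most a fraction $2^{-s}$ of the functions $f\in\cF$ satisfy $C(f)\le s$.
\end{theorem}

\begin{proof}
Suppose otherwise, and choose one description for each $f\in\cF$ with $C(f)\le s$.
Note that $L+2+3n\le5L$.
By Lemmas~\ref{lem:normal} and~\ref{lem:regular} and by (a), the number of descriptions that are not regular is at most
\[
2^{|\Pi|+3ns-5Ls}\le2^{-2s}|\cF| .
\]
So at least $2^{-2s}|\cF|$ of the chosen descriptions are regular.
Let $\theta$ be uniformly distributed on these.
We write $f$ for the function computed by $\theta$, and $Z$ for the random variable $Z(f)$.
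By (a) and (b), the entropies satisfy
\begin{equation}\label{eq:entropies}
|\Pi|-(L+2)s\le H(\theta)\le|\Pi|+3ns,\qquad H(Z)\ge s^2/4-2s .
\end{equation}

\emph{Protected pairs.}
For each value of $\theta$, fix a set $P_0$ as in Lemma~\ref{lem:stable}.
For $b\in[B]$, let $P_b=\bigcup_{x\in X_b}P(x)\setminus P_0$. Thus $|P_b|\le Q\sigma$.
Let $M=\lceil Q^2\sigma\rceil$.
Given a partition of $\Pi$ into classes $\Gamma_1,\dots,\Gamma_M$, call a pair $p=(u,v)$ \emph{protected} if at least one of the following holds:
\begin{enumerate}[(i)]
\item $v$ is wide, or $p\in P_0$.
\item For some $b$, we have $p\in P(x)\setminus P_0$ for at least $\delta Q/2$ points $x\in X_b$.
\item For some $b\in[B]$, the set $P_b$ contains $p$ and another pair from the same class.
\end{enumerate}
At most $s^2/200+\sigma s$ pairs satisfy (i).
At most $2B\sigma/\delta$ pairs satisfy (ii), by Lemma~\ref{lem:stable}(1).
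If each pair is assigned to a class independently and uniformly, the expected number of pairs that satisfy (iii) is at most $B(Q\sigma)^2/M\le B\sigma$.
Hence we can fix one partition, independent of $\theta$, such that the number of protected pairs is, in expectation over $\theta$, at most
\[
s^2/200+\sigma s+3B\sigma/\delta\le s^2/100 .
\]
The last inequality follows from (d).

Let $U_p$ be the indicator of the event that $p$ is protected and $p\notin W$.
A bit with mean $\rho$ has entropy at most $5\rho+\log(32/31)\le5\rho+1/20$, by Gibbs' inequality with respect to a bit with mean $1/32$.
Therefore
\begin{equation}\label{eq:advice}
\sum_{p\in\Pi}H(U_p)\le\frac{5s^2}{100}+\frac{|\Pi|}{20}\le\frac{s^2}{10}.
\end{equation}

\emph{Erasing one class.}
Let $\theta_{-i}$ consist of the frame and the set $W\setminus\Gamma_i$.
We claim that $\theta_{-i}$ and $(U_p)_{p\in\Gamma_i}$ together determine $Z$.
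They determine the set
\[
(W\setminus\Gamma_i)\cup\{p\in\Gamma_i\mid U_p=0\}=W\cup\Gamma,
\]
where $\Gamma$ is the set of unprotected pairs in $\Gamma_i$.
So they determine the function $\tilde f$ computed with the same frame and the wires $W\cup\Gamma$.
By (i) and Lemma~\ref{lem:stable}(2), $\tilde f(x)\ne f(x)$ is possible only if $P(x)\setminus P_0$ meets $\Gamma$.
By (iii), each set $P_b$ with $b\in[B]$ contains at most one pair of $\Gamma$.
By (ii), $\tilde f$ and $f$ thus differ in fewer than $\delta Q/2$ points of each block.
By (c), all members of $\cF$ that are this close to $\tilde f$ have the same value of $Z$.
This proves the claim, and hence
\begin{equation}\label{eq:erase}
H(Z\mid\theta_{-i})\le\sum_{p\in\Gamma_i}H(U_p).
\end{equation}

\emph{Summing over the classes.}
We have $H(\theta_{-i})\le3ns+|\Pi|-|\Gamma_i|$.
As $Z$ is a function of $\theta$, \eqref{eq:entropies} and \eqref{eq:erase} give
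\begin{align*}
H(W\cap\Gamma_i\mid\theta_{-i},Z)
&=H(\theta)-H(\theta_{-i})-H(Z\mid\theta_{-i})\\
&\ge|\Gamma_i|-5Ls-\sum_{p\in\Gamma_i}H(U_p).
\end{align*}
We apply the chain rule to $W\cap\Gamma_1,\dots,W\cap\Gamma_M$ and use that conditioning does not increase entropy. With \eqref{eq:advice}, this yields
\[
H(\theta\mid Z)\ge\sum_{i=1}^MH(W\cap\Gamma_i\mid\theta_{-i},Z)\ge|\Pi|-5LMs-s^2/10 .
\]
On the other hand, \eqref{eq:entropies} gives
\[
H(\theta\mid Z)=H(\theta)-H(Z)\le|\Pi|+3ns+2s-s^2/4 .
\]
Together, these imply $3s/20\le2+3n+5LM\le14LQ^2\sigma$, which contradicts (d).
\end{proof}

\subsection{From Label Cover to Codes}\label{sec:code}

In this section, we turn an instance of \textsc{label-cover} into a linear code.
By Gaussian elimination, we compute a basis of $Y_0$ and an odd vector $y^0\in Y$.
If there is no odd vector, the value is less than $1$ by Lemma~\ref{lem:odd}, and the instance is decided.
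So we assume that $y^0$ exists.

For an array $z\in\F_2^{\Z_q^3}$, a direction $t\in[3]$ and $j\in\Z_q$, the \emph{slice} $z^{t,j}\in\cP$ consists of the $q^2$ entries whose $t$-th index equals $j$.

\begin{definition}\label{def:code}
A \emph{message} is a pair $(z,c)$ of an array $z\in\F_2^{\Z_q^3}$ and vectors $c_{j,h}\in Y_0$ for $j\in\Z_q$ and $h\in[r]$.
Each $c_{j,h}$ is written in the basis of $Y_0$.
The message defines the vectors
\[
y_{j,h}=c_{j,h}+\eta_h(z^{1,j})\,y^0\in Y
\]
and, for $(t,e,i)\in[3]\times E\times\Z_q$, the \emph{symbols}
\[
\Phi_{t,e,i}=
\begin{cases}
\bigl(y_{j,h}(e,i+j)\bigr)_{j\in\Z_q,\,h\in[r]}&\text{if }t=1,\\[2pt]
z^{t,i}&\text{if }t\in\{2,3\}.
\end{cases}
\]
Since $qr\le q^2$, each symbol is an element of $\cP$.
The \emph{codeword} of the message has, for all $t,e,i$ and all $\alpha,\beta\in\F$, the bit $\langle\beta,\Phi_{t,e,i}(\alpha)\rangle$ at the index $(t,e,i,\alpha,\beta)$.
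\end{definition}

The length $k_0$ of $c$, the length $k$ of a message, and the length $Q$ of a codeword satisfy
\begin{equation}\label{eq:lengths}
k_0=qr\dim Y_0\le q^2,\qquad k=q^3+k_0,\qquad Q=12|E|q^5\le12q^6 .
\end{equation}

\begin{lemma}\label{lem:distance}
\begin{enumerate}
\item The map from messages to codewords is linear and injective.
\item If the value is at most $1/\ell$, the codeword of any message $(z,c)$ with $z\ne0$ has at least $\ell Q/(12q)$ ones.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Every step in Def.~\ref{def:code} is linear over $\F_2$.
If the codeword is zero, all symbols are zero, by Lemma~\ref{lem:poly}(2).
The symbols with $t=2$ then give $z=0$, and those with $t=1$ give $c=0$.

(2) By Lemma~\ref{lem:poly}(2), it suffices to find $\ell|E|$ non-zero symbols among the $3|E|q$ symbols.
If $z$ has at least $\ell$ non-zero slices in direction $2$ or in direction $3$, we are done.
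Otherwise, every slice in direction $1$ has fewer than $\ell^2$ ones.
Choose $j$ with $z^{1,j}\ne0$.
By Lemma~\ref{lem:poly}(1), there is an $h$ with $\eta_h(z^{1,j})=1$.
Then $y_{j,h}$ is odd and has at least $\ell|E|$ non-zero entries, by Lemma~\ref{lem:odd}(2).
These entries occur in distinct symbols $\Phi_{1,e,i}$.
\end{proof}

As defined, a symbol $\Phi_{1,e,i}$ can depend on many slices of $z$.
A satisfying labeling provides a change of basis after which it depends on only one.

\begin{lemma}\label{lem:local}
Let $w$ satisfy all edges.
For an index $(t,e,i,\alpha,\beta)$, put $j^*=w(e)-i$ if $t=1$, and $j^*=i$ otherwise.
There are a map $(z,c)\mapsto(z,c')$ on messages and a circuit with $O(q^2\log^2m)$ gates that computes the bit of the codeword of $(z,c)$ at any index from that index, $c'$ and the slice $z^{t,j^*}$.
Moreover, $j^*$ can be computed from the index with $O(m)$ gates.
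\end{lemma}

\begin{proof}
Looking up $w(e)$ takes one AND gate for each edge and one OR gate for each bit of the label.
Arithmetic in $\Z_q$ takes $O(\log m)$ gates.
This proves the last statement.

Put $c'_{j,h}=y_{j,h}+\eta_h(z^{1,j})\,y^w$.
This vector lies in $Y_0$, because $y^0$ and $y^w$ are both odd.
Let $t=1$.
We have $y^w(e,i+j)=1$ iff $j=j^*$. Thus
\[
y_{j,h}(e,i+j)=
\begin{cases}
c'_{j,h}(e,i+j)+\eta_h(z^{1,j^*})&\text{if }j=j^*,\\
c'_{j,h}(e,i+j)&\text{otherwise.}
\end{cases}
\]
For each $j\in\Z_q$, we look up the entries of all basis vectors of $Y_0$ at the position $(e,i+j)$.
This takes $O(m)$ gates, as there are at most $m$ basis vectors and at most $m$ positions at which any of them is non-zero.
The $r$ bits $c'_{j,h}(e,i+j)$ are then inner products of length at most $m$.
Over all $j$, this takes $O(qrm)=O(q^2)$ gates.
One evaluation of $\eta$ and $O(q^2)$ further gates yield $\Phi_{1,e,i}$.

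For $t\in\{2,3\}$, the symbol is the given slice.
We select the symbol according to $t$ and compute the required bit from it.
By Lemma~\ref{lem:poly}(3), the total number of gates is $O(q^2\log^2m)$.
\end{proof}

\subsection{From Codes to Truth Tables}\label{sec:table}

In this section, we define a table with just enough random data to occupy nearly all potential wires among
\[
s_0=q^{14}k
\]
gates. We begin by naming these gates.

The $k$ \emph{positions} of a message are named by elements of $\{0,1\}\times\Z_q^3$.
The bits of $z$ have the \emph{flag} $0$, followed by their three indices.
The bits of $c$ have the flag $1$, followed by one of the first $k_0$ elements of $\Z_q^3$.
Two distinct positions are \emph{linked} if at least one of them has the flag $1$, or if they agree in at least one of the three indices.
By \eqref{eq:lengths}, there are at most $k_0k+\frac32q^5\le3q^2k$ unordered linked pairs.

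An \emph{address} consists of a \emph{group} $G\in\{0,\dots,q^{14}-1\}$ and a position.
There are $s_0$ addresses.
As $q$ is a power of two, we can write them as bit strings of length $\lambda=1+17\log q$, beginning with the group.
We order them lexicographically.

\begin{definition}\label{def:table}
The \emph{data} consist of
\begin{itemize}
\item a message $\mu_{u,G}$ for every address $u$ and every group $G$ that comes after the group of $u$, and
\item a bit $b_{u,v}$ for all addresses $u<v$ that are in the same group and whose positions are not linked.
\end{itemize}
A \emph{code query} names such a pair $(u,G)$ and an index $(t,e,i,\alpha,\beta)$.
Its answer is the bit of the codeword of $\mu_{u,G}$ at this index.
A \emph{plain query} names such a pair $(u,v)$. Its answer is $b_{u,v}$.

Each query is written as one string of $n=O(\log m)$ bits, with a bit for its type, a binary field for each component, and zeros in the unused fields.
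The data define the function $f\colon\{0,1\}^n\to\{0,1\}$ that maps each query to its answer and every other string to $0$.
We denote the set of all these functions by $\cF$.
\end{definition}

\begin{lemma}\label{lem:yes}
There is an absolute integer constant $\kappa\ge3$ such that the following holds for $J=\kappa q^2\log^2m$.
If the value is $1$, then $\Cnor(f)\le s_0+J$ for every $f\in\cF$.
\end{lemma}

\begin{proof}
The circuit has a NOR gate $M_v$ for each address $v$, called a \emph{memory gate}, and some \emph{auxiliary gates}.
We describe the auxiliary gates as AND and OR gates with free negations.
They read memory gates only as unnegated inputs of OR gates.
By keeping both polarities of each variable and each auxiliary gate, we can replace them by NOR gates at the cost of a constant factor and $n$ further gates.
Whether the input is a query can be checked with $(\log m)^{O(1)}$ gates, and the output is set to $0$ if it is not.
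So suppose that it is a query.

\emph{Selection.}
A \emph{subcube} is a set of addresses obtained by prescribing some of the $\lambda$ bits.
The query selects three subcubes $T_1,T_2,T_3$.
For a plain query $(u,v)$, let $T_1=\{u\}$ and $T_2=T_3=\{v\}$.
For a code query, let $T_1=\{u\}$, let $T_2$ consist of the addresses in group $G$ with flag $0$ and $t$-th index $j^*$, and let $T_3$ consist of the addresses in group $G$ with flag $1$.
The prescriptions can be computed with $O(m)$ gates, by Lemma~\ref{lem:local}.

For all $i_1,i_2,i_3\in[\lambda]$ and $a_1,a_2,a_3\in\{0,1\}$, we create a \emph{control gate}.
It is $1$ iff, for each $\nu\in[3]$, the subcube $T_\nu$ prescribes the value $1-a_\nu$ for bit $i_\nu$.
There are $(2\lambda)^3$ control gates.
The memory gate $M_v$ receives those with $a_\nu=v_{i_\nu}$ for all $\nu\in[3]$.
At least one of these is $1$ iff $v$ violates a prescription of each of the three subcubes.
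So $M_v=0$ unless $v$ is \emph{selected}, that is, $v\in T_1\cup T_2\cup T_3$.
For a selected $v$, all control inputs of $M_v$ are $0$.

\emph{Storage.}
We assign a \emph{stored bit} to pairs of addresses $u<v$.
If $v$ is in a later group $G$ than $u$, we apply the map of Lemma~\ref{lem:local} to $\mu_{u,G}$ and take the bit of the result at the position of $v$.
If $u$ and $v$ are in the same group and not linked, we take $b_{u,v}$.
Linked pairs in the same group have no stored bit.
We make $M_u$ an input of $M_v$ iff the pair has a stored bit and this bit is $0$.

On any query, $u$ is the first selected address, so $M_u=1$.
Any two other selected addresses are in the same group and linked, so there is no wire between them.
Hence, for every selected $v\ne u$, the value of $M_v$ is the stored bit of $(u,v)$.

\emph{Reading.}
For any fixed set $A$ of addresses, we can compute
\begin{equation}\label{eq:read}
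\bigvee_{v\in A\setminus\{u\}}M_v
=\bigvee_{i\in[\lambda]}\ \bigvee_{a\in\{0,1\}}\Bigl((u_i\ne a)\wedge\bigvee_{v\in A\colon v_i=a}M_v\Bigr)
\end{equation}
with $O(\lambda)$ gates.
If $A$ contains exactly one selected address $v\ne u$, this is the stored bit of $(u,v)$.
We apply \eqref{eq:read} to the following sets:
\begin{itemize}
\item The set of all addresses. This answers plain queries.
\item For each position with flag $1$, the set of all addresses with this position. On a code query, this yields $c'$.
\item For each $t\in[3]$ and each element of $\Z_q^2$, the set of all addresses with flag $0$ whose two indices other than the $t$-th form this element. On a code query with direction $t$, the $q^2$ sets for this $t$ yield $z^{t,j^*}$.
\end{itemize}
These are at most $4q^2+1$ sets, so reading takes $O(q^2\log m)$ gates.
Finally, we choose the slice according to $t$, apply the circuit of Lemma~\ref{lem:local}, and choose the output according to the type of the query.
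In total, there are $O(q^2\log^2m)$ auxiliary gates.
\end{proof}

\begin{lemma}\label{lem:no}
Let $s=s_0+2J$, and let the data be uniformly random.
If the value is at most $1/\ell$, then $C(f)>s$ with probability at least $1-2^{-s}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:distance}(1), distinct data define distinct functions.
So $f$ is uniformly distributed on $\cF$.
We apply Theorem~\ref{thm:lower} with
\[
L=3J,\qquad\delta=\ell/(12q).
\]
Note that $L\ge n$ and $\sigma=O(q^2\log^3m)$.
Let $Z(f)$ be the list of the $z$-parts of all messages $\mu_{u,G}$.
For each pair $(u,G)$, the $Q$ code queries that name it form a block.
The number of blocks is $B=k\binom{q^{14}}2$.
Since $k=(1+o(1))q^3$ and $s=(1+o(1))q^{14}k$, we have
\begin{equation}\label{eq:blocks}
Bq^3=\bigl(\tfrac12-o(1)\bigr)s^2 .
\end{equation}

(a) The data contain one bit for each pair of addresses, except for the linked pairs within groups. Therefore
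\[
\log|\cF|\ge\binom{s_0}2-3q^2s_0\ge\binom s2-2Js-3q^2s\ge\binom s2-Ls .
\]

(b) $Z(f)$ consists of $Bq^3$ uniformly random bits, and $Bq^3\ge s^2/4$ by \eqref{eq:blocks}.

(c) If $Z(f)\ne Z(f')$, the two messages for some pair $(u,G)$ differ in their $z$-parts.
By Lemma~\ref{lem:distance}, their codewords differ in at least $\delta Q$ bits.

(d) By \eqref{eq:blocks}, $B\sigma=O(s^2(\log m)^3/q)$, whereas $\delta s^2=s^2(\log m)^4/(12q)$.
By \eqref{eq:lengths}, $LQ^2\sigma=O(q^{16}\log^5m)$, whereas $s\ge q^{17}$.
So both inequalities hold for sufficiently large $m$.
\end{proof}

\begin{theorem}\label{thm:main}
\textsc{circuit-size} is \textsc{np}-complete under randomized reductions.
In particular, it belongs to \textsc{bpp} if and only if $\textsc{np}\subseteq\textsc{bpp}$.
\end{theorem}

\begin{proof}
Membership in \textsc{np} is Remark~\ref{rem:basic}c.
Consider an instance of \textsc{label-cover} whose value is $1$ or at most $1/\ell$.
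If $Y$ has no odd vector, output a fixed no-instance.
Otherwise, draw the data of Def.~\ref{def:table} uniformly at random, and output the truth table of $f$ and the bound $s_0+J$.
This takes polynomial time, since $2^n$, $s_0$ and $Q$ are polynomial in $m$, and Defs.~\ref{def:code} and~\ref{def:table} do not refer to a labeling.
If the value is $1$, the output is a yes-instance, by Lemma~\ref{lem:yes} and Remark~\ref{rem:basic}a.
If the value is at most $1/\ell$, it is a no-instance with probability at least $1-2^{-s_0}$, by Lemma~\ref{lem:no}.
The claim follows from Theorem~\ref{thm:ds}.
\end{proof}

\section{Hardness of Approximation}

Lemmas~\ref{lem:yes} and~\ref{lem:no} leave a gap of $J$ gates.
Moreover, the upper bound uses only NOR gates, while the lower bound allows free negations.
Both facts strengthen the result.

\begin{theorem}\label{thm:apx}
There is an $\epsilon>0$ with the following property.
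Unless $\textsc{np}\subseteq\textsc{bpp}$, no randomized polynomial-time algorithm, given the truth table of length $N$ of any function $f$, outputs with probability at least $2/3$ a number between $C(f)-N^\epsilon$ and $\Cnor(f)+N^\epsilon$.
\end{theorem}

\begin{proof}
The tables of Def.~\ref{def:table} have length $N\le m^c$ for an absolute constant $c$.
Put $\epsilon=1/c$, so that $N^\epsilon\le m\le J/2$.
If the value is $1$, every admissible output is at most $s_0+3J/2$, by Lemma~\ref{lem:yes}.
If the value is at most $1/\ell$, then with probability at least $1-2^{-s_0}$ over the data, every admissible output exceeds $s_0+3J/2$, by Lemma~\ref{lem:no}.
So such an algorithm would solve the problem of Theorem~\ref{thm:ds} with bounded error.
\end{proof}

\begin{corollary}
For some $\epsilon>0$, the optimal values of the following problems cannot be approximated within an additive term $N^\epsilon$ in randomized polynomial time, unless $\textsc{np}\subseteq\textsc{bpp}$.
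Their decision versions are \textsc{np}-complete under randomized reductions.
\begin{enumerate}
\item Minimizing the number of all gates for a given truth table, with unbounded fan-in, over any subset of $\{\mathrm{AND},\mathrm{OR},\mathrm{NAND},\mathrm{NOR},\mathrm{NOT}\}$ that contains $\mathrm{NOR}$ or $\mathrm{NAND}$.
\item \textsc{separation} and \textsc{partial-separation} for circuits, with all $N$ points labeled.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) If NOR is available, the optimum lies between $C(f)$ and $\Cnor(f)$.
So the proofs of Theorems~\ref{thm:main} and~\ref{thm:apx} apply.
If NAND is available, replace $f$ by its dual $x\mapsto\neg f(\neg x)$.
This preserves $C(f)$ and turns NOR circuits into NAND circuits of the same size.

(2) follows from Remark~\ref{rem:basic}d and Theorems~\ref{thm:main} and~\ref{thm:apx}.
\end{proof}

\section{Conclusion}

We have asked whether finding a smallest circuit is hard even when the data determine the function completely.
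For circuits of unbounded fan-in and arbitrary depth, measured by the number of gates, the answer is yes: the problem is \textsc{np}-complete under randomized reductions.
Unlabeled points, additional outputs and oracle gates are not needed for hardness in this model.

Our argument has limits.
The reduction is randomized, and the gap is additive, so approximation within a constant factor is not excluded.
The proof also needs a way of storing a random table that meets the counting bound up to a small additive term.
We have no such construction for gates of fan-in two, for the number of wires, or for the basis $\{\mathrm{AND},\mathrm{OR},\mathrm{NOT}\}$ with negations counted.
We leave \textsc{np}-hardness for these measures open.

\end{document}
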